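# On a Short Proof of Finite Variance for Multilevel Monte Carlo Unbiased Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo (MLMC) removes the bias from importance sampling estimates of a log-likelihood and its gradient. Shi and Cornish (2021) proved that the resulting estimators have finite variance and finite expected cost, even for unbounded test functions. In this work, we give a short proof of their result from first principles. We factor the multilevel correction, cap the weights in one factor, and expand one product of sums. No Taylor expansion, Marcinkiewicz–Zygmund inequality or higher-moment bound on the importance sampling error is needed. One argument covers the gradient and the log-likelihood, and it gives larger decay exponents under weaker assumptions.

## 1 INTRODUCTION

Training a latent variable model $p_\theta(x,z)$ by maximum likelihood involves the quantities

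$$\ell(\theta)=\log\int p_\theta(x,z)\,\mathrm dz,\qquad \nabla_\theta\ell(\theta)=\int p_\theta(z|x)\,\nabla_\theta\log p_\theta(x,z)\,\mathrm dz .$$

Importance sampling estimates the first by the logarithm of an average and the second by a ratio of averages, so both estimates are biased. Randomized MLMC removes the bias by adding corrections $\Delta_k$, each computed from $2^{k+1}$ samples. Variance and expected cost can both be kept finite when $\mathbb E[\Delta_k^2]=O(2^{-(1+\alpha)k})$ for some $\alpha>0$.

The main theorem of Shi and Cornish (2021), their Theorem 3, establishes this decay for posterior expectations of unbounded functions, which include the gradient above. Their Theorem 2 is the companion result for $\ell(\theta)$.

We reprove both at full strength. The usual analysis of such corrections linearizes the estimators and then separately controls the event on which the linearization fails. We use instead a product formula that is valid for every sample. One of its factors is bounded by 1, so large weights can be capped in that factor with no error term. What remains is a moment that can be computed exactly.

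Sections 3 and 4 state the results, and Section 5 shows that the new exponent is sharp when it is below 1. The proof of the main theorem is Appendix A.1. No result from the MLMC or importance sampling literature is assumed.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Setup and Problem Statement

Fix $x$ and $\theta$. Let $\pi(z)=p_\theta(z|x)$, let $q$ be a proposal density with the same support, and put $w(z)=p_\theta(x,z)/q(z)$. Expectations of functions of $z$ are taken under $q$. Thus $w>0$ almost surely, and

$$\ell(\theta)=\log\mathbb E[w],\qquad \pi[\psi]=\mathbb E[w\psi]/\mathbb E[w].$$

Given i.i.d. samples $z_1,\dots,z_n$ from $q$, the biased estimators are

$$\hat\ell^{(n)}=\log\Big(\frac1n\sum_{i=1}^n w(z_i)\Big),\qquad \hat\pi^{(n)}[\psi]=\frac{\sum_{i=1}^n w(z_i)\psi(z_i)}{\sum_{i=1}^n w(z_i)}. \tag{1}$$

The second is the Self-Normalized Importance Sampling (SNIS) estimator. We take $\psi$ real-valued, since a gradient can be treated one coordinate at a time.

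At level $k\ge0$, set $n=2^k$ and draw two independent samples $(z_i^O)_{i\le n}$ and $(z_i^E)_{i\le n}$ from $q$. Write $\bar f_O$ and $\bar f_E$ for the averages of a function $f$ over them. For either estimator in (1), let $F_O$, $F_E$ and $F_{O\cup E}$ be its values on the two samples and on their union. The multilevel correction (Blanchet and Glynn, 2015; Giles, 2015) is

$$\Delta_k=F_{O\cup E}-\tfrac12(F_O+F_E). \tag{2}$$

Our analysis is built on the *imbalance* $T$ between the two halves:

$$A=\bar w_O,\qquad B=\bar w_E,\qquad T=\frac{A-B}{A+B}\in(-1,1).$$

Constants in $O(\cdot)$ may depend on the law of $(w,\psi)$, but not on $k$.

### 2.2 Unbiased Estimators by Randomization

Let $I_0$ be an initial estimate of a target $I_\infty$. Let $K$ be independent of the corrections, with $\mathbb P(K=k)=r(1-r)^k$ for $k\ge0$. The single sample and Russian roulette estimators are

$$\mathrm{SS}=I_0+\frac{\Delta_K}{r(1-r)^K},\qquad \mathrm{RR}=I_0+\sum_{k=0}^K\frac{\Delta_k}{(1-r)^k}.$$

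The following criterion is standard (McLeish, 2011; Rhee and Glynn, 2015; Blanchet et al., 2019). We recall its proof in Appendix A.4.

**Theorem 1.** *Let $\alpha>0$, and suppose that:*

*(a) $\mathbb E[I_0]+\sum_{k\ge0}\mathbb E[\Delta_k]=I_\infty$;*

*(b) $\mathbb E[I_0^2]<\infty$ and $\mathbb E[\Delta_k^2]=O(2^{-(1+\alpha)k})$ for all $k\ge0$;*

*(c) the expected cost of sampling $\Delta_k$ is $O(2^k)$.*

*Then, for every $r\in(\frac12,\,1-2^{-(1+\alpha)})$, both $\mathrm{SS}$ and $\mathrm{RR}$ have mean $I_\infty$, finite variance and finite expected cost.*

When (a)–(c) hold, we say that the estimator *satisfies Theorem 1 with exponent $\alpha$*. It then does so with every smaller positive exponent.

### 2.3 The Guarantees of Shi and Cornish (2021)

Their Theorem 2 assumes $\mathbb E[w^{2+\epsilon}+w^{-\delta}]<\infty$ for some $\epsilon,\delta>0$. It gives the exponent $\min(\epsilon/2,1)$ for the log-likelihood.

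Their Theorem 3 assumes $\mathbb E[w^a+|\psi|^b]<\infty$. It gives the following exponent $\alpha_{\rm SC}$ for $\pi[\psi]$:

- **(I)** $\alpha_{\rm SC}=1-\frac2b$, if $a>4$ and $b\ge\frac{2a}{a-4}$.
- **(II)** $\alpha_{\rm SC}=\frac a2-\frac{a+2}b-1$, if $2<a\le4$ and $b>\frac{2a+4}{a-2}$, or if $a>4$ and $\frac{2a+4}{a-2}<b\le\frac{2a}{a-4}$.

### 2.4 Earlier Proofs

Blanchet et al. (2019) treat smooth functions of a mean that have linear growth. Near the mean, they write $\Delta_k$ as a product using the mean value theorem, which is a local precursor of our formula (4). Away from the mean, they split into cases according to the number of large samples.

For bounded $\psi$, Hironaka et al. (2020) and Ishikawa and Goda (2021) isolate the event that an average weight is far from its mean. They control it with a Marcinkiewicz–Zygmund moment inequality and the bound on $\psi$. For the logarithm, Goda et al. (2020) combine that inequality with a Taylor remainder estimate and Hölder's inequality. These three papers also allow an outer expectation over the data, which is not part of the theorems considered here.

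The only earlier proof of (I)–(II) known to us is in the supplement of Shi and Cornish (2021). For its contents we rely on the account of Deligiannidis et al. (2026). Its Lemmas 5 and 6 bound the $s$-th moment of the SNIS error, with rate $n^{-s/2+s/b}$ for unbounded $\psi$. Deligiannidis et al. (2026, Theorem 2.2) improve this rate to $n^{-s/2}$ for $2\le s\le ab/(a+b+2)$. Our proof needs no such bound for $s>2$.

The individual devices we use are familiar. Pooling SNIS estimates according to their total weights is standard (see, e.g., Martino et al., 2018). Bounding a ratio by $\max_i|\psi(z_i)|$ appears in Doukhan and Lang (2009) and Agapiou et al. (2017). Chernoff's exponential bound and truncation at the scale of the sample size are classical. Our contribution is to combine them through the pointwise inequality (5).

## 3 UNBIASED MLMC LOG-LIKELIHOOD ESTIMATOR

### 3.1 Definition

Take $I_0=\hat\ell^{(1)}$ and apply (2) to $\hat\ell^{(n)}$. We write $\hat\ell^{\rm ML}$ for either of the resulting estimators SS and RR of $\ell(\theta)$.

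### 3.2 Theoretical Guarantees

**Theorem 2.** *Let $0<\alpha\le1$ and assume $\mathbb E[w^{2+\alpha}+(\log w)^2]<\infty$. Then $\hat\ell^{\rm ML}$ satisfies Theorem 1 with exponent $\alpha$.*

Since $(\log w)^2\le C_\delta(w+w^{-\delta})$, this contains Theorem 2 of Shi and Cornish, and raises its exponent from $\min(\epsilon/2,1)$ to $\min(\epsilon,1)$. The condition on $\log w$ says exactly that $I_0$ has finite variance.

The starting point is convexity. As $\log t$ is concave and $t\log t$ is convex,

$$\frac{\log A+\log B}2\le\log\frac{A+B}2\le\frac{A\log A+B\log B}{A+B}.$$

Subtracting the left-hand side gives

$$0\le\Delta_k\le\tfrac12\,T\,(F_O-F_E). \tag{3}$$

## 4 UNBIASED MLMC ESTIMATOR OF EXPECTATIONS

### 4.1 Definition

Take $I_0=\hat\pi^{(1)}[\psi]$ and apply (2) to $\hat\pi^{(n)}[\psi]$. We write $\hat\pi^{\rm ML}[\psi]$ for either of the resulting estimators of $\pi[\psi]$. The choice $\psi=\nabla_\theta\log p_\theta(x,\cdot)$ gives the gradient estimator.

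### 4.2 Theoretical Guarantees

**Theorem 3.** *Let $0<\alpha\le1$ and assume $\mathbb E[(1+w)^{2+\alpha}(1+\psi^2)]<\infty$. Then $\hat\pi^{\rm ML}[\psi]$ satisfies Theorem 1 with exponent $\alpha$.*

**Corollary 4.** *Assume $\mathbb E[w^a+|\psi|^b]<\infty$, where $a,b>0$ and*

$$\gamma:=a-2-\frac{2a}b>0,\qquad\text{equivalently}\qquad\frac1a+\frac1b<\frac12 .$$

*Then $\hat\pi^{\rm ML}[\psi]$ satisfies Theorem 1 with exponent $\min(\gamma,1)$. In cases (I) and (II), we have $\gamma>0$ and $\min(\gamma,1)>\alpha_{\rm SC}$, so Theorem 3 of Shi and Cornish follows.*

For example, at $(a,b)=(4,8)$ the exponent rises from $1/4$ to $1$. The pair $(4,5)$ lies outside (I) and (II), and now has exponent $2/5$. As in the original theorem, no negative moment of $w$ is required.

The proof rests on two observations. First, $F_{O\cup E}=(AF_O+BF_E)/(A+B)$ by (1), and therefore

$$\Delta_k=\tfrac12\,T\,(F_O-F_E). \tag{4}$$

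Second, normalize $\mathbb E[w]=1$, cap the weight at $v=\min(w,2n)$, and center it as $X=v/\mathbb E[v]-1$. Then, for every sample,

$$|T|\le|\bar X_O|+|\bar X_E|. \tag{5}$$

Intuitively, the cap is free because a weight that reaches it already makes the right-hand side at least 1.

## 5 VARIANCE ANALYSIS

When $\gamma<1$, the short argument loses nothing in the decay exponent.

**Proposition 5.** *Let $a,b>0$ be such that $0<\gamma<1$, and let $\alpha>\gamma$. There exist $q$, $w$ and $\psi$ with $\mathbb E[w^a+|\psi|^b]<\infty$ for which the SNIS corrections do not satisfy $\mathbb E[\Delta_k^2]=O(2^{-(1+\alpha)k})$.*

The obstruction is a single weight of order $n$, which is the scale of the cap in (5).

## 6 CONCLUSION

The finite variance guarantees of Shi and Cornish follow from a product formula for the correction, a pointwise bound on the imbalance, and the expansion of one mixed moment. The same steps handle the logarithm and the ratio, with no division into moment regimes. They also show that $1/a+1/b<1/2$ suffices for unbiased gradient estimation with finite variance and finite expected cost.

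## References

S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

J. H. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multilevel randomization. In *Winter Simulation Conference*, 2015.

J. H. Blanchet, P. W. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, version dated November 2026.

P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15(4):1259–1286, 2009.

M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24:259–328, 2015.

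T. Goda, T. Hironaka, and T. Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stochastic Analysis and Applications*, 2020. arXiv:1811.07546.

T. Hironaka, M. B. Giles, T. Goda, and H. Thom. Multilevel Monte Carlo estimation of the expected value of sample information. *SIAM/ASA Journal on Uncertainty Quantification*, 8(3):1236–1259, 2020.

K. Ishikawa and T. Goda. Efficient debiased evidence estimation by multilevel Monte Carlo sampling. In *Uncertainty in Artificial Intelligence*, 2021.

L. Martino, V. Elvira, and G. Camps-Valls. Group importance sampling for particle filtering and MCMC. *Digital Signal Processing*, 82:133–151, 2018.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17(4):301–315, 2011.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043, 2015.

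Y. Shi and R. Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. In *AISTATS*, PMLR 130:3925–3933, 2021.

## A PROOFS

### A.1 Proof of Theorem 3

Rescaling $w$ does not change the SNIS estimates. Adding a constant to $\psi$ shifts them and their target equally. Both operations preserve the hypothesis, so we may assume $\mathbb E[w]=1$ and $I_\infty=\pi[\psi]=0$. Then $Y=w\psi$ satisfies

$$\mathbb E[Y]=0,\qquad \mathbb E\big[w^2+\psi^2+(1+w^\alpha)Y^2\big]<\infty. \tag{6}$$

The estimate $F_O=\bar Y_O/A$ is a convex combination of the values $\psi(z_i^O)$. Together with (4), this gives

$$|\Delta_k|\le\tfrac12|T|\,|F_O-F_E|,\qquad |F_O|\le\frac{|\bar Y_O|}{\min(A,1)},\qquad |F_O|\le\max_{i\le n}|\psi(z_i^O)|. \tag{7}$$

Condition (c) holds because $\Delta_k$ uses $2^{k+1}$ samples, and $I_0=\psi(z_1)$ is square integrable by (6). It remains to prove (a) and $\mathbb E[\Delta_k^2]=O(n^{-1-\alpha})$.

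**Step 1: Remove the denominator.** Define $c$ by $\mathbb E[e^{-w}]=e^{-2c}$. Then $c>0$ since $w>0$, and $c\le\frac12$ by Jensen's inequality. Use the second bound in (7) when $A\ge c$, and the third when $A<c$, to get

$$F_O^2\le c^{-2}\,\bar Y_O^2+R,\qquad R:=e^{n(c-A)}\sum_{i=1}^n\psi(z_i^O)^2 .$$

By independence,

$$\mathbb E[R]=n\,e^{cn}\,\mathbb E[\psi^2e^{-w}]\,e^{-2c(n-1)}=O(ne^{-cn}).$$

Since $\mathbb E[\bar Y_O^2]=\mathbb E[Y^2]/n$, it follows that $\mathbb E[F_O^2]=O(1/n)$. The sum $\mathbb E[I_0]+\sum_{j<k}\mathbb E[\Delta_j]$ telescopes to $\mathbb E[F_O]$, which tends to $0$. This proves (a).

By (7), $\Delta_k^2\le\frac12T^2(F_O^2+F_E^2)$. Using the symmetry between the halves and $|T|\le1$, we obtain

$$\mathbb E[\Delta_k^2]\le\mathbb E[T^2F_O^2]\le c^{-2}\,\mathbb E[T^2\bar Y_O^2]+O(ne^{-cn}). \tag{8}$$

**Step 2: Cap the weights.** Let $v=\min(w,2n)$, $m=\mathbb E[v]$ and $X=v/m-1$. Then $X$ is bounded and centered, and $0<\mathbb E[\min(w,2)]\le m\le1$. We prove (5), namely $|T|\le|\bar X_O|+|\bar X_E|$.

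If the right-hand side is at least 1, there is nothing to prove. Otherwise $\bar v_O$ and $\bar v_E$ are less than $2m\le2$, so no sampled weight reaches $2n$. Hence $A=m(1+\bar X_O)$ and $B=m(1+\bar X_E)$, and

$$T=\frac{\bar X_O-\bar X_E}{2+\bar X_O+\bar X_E}.$$

The denominator exceeds 1, which proves (5).

**Step 3: Expand.** We have $X^2\le1+v^2/m^2$, where $v^2\le w^2$ and also $v^2\le(2n)^{2-\alpha}w^\alpha$. So (6) gives

$$\mathbb E[X^2]=O(1),\qquad \mathbb E[X^2Y^2]=O(n^{2-\alpha}),$$

and $\mathbb E[XY]^2=O(1)$ by Cauchy–Schwarz. Now multiply out the averages. Since $X$ and $Y$ are centered, every term in which some sample occurs exactly once has mean zero. This leaves

$$\begin{aligned}
\mathbb E[\bar X_O^2\bar Y_O^2]&=\frac{\mathbb E[X^2Y^2]}{n^3}+\frac{n-1}{n^3}\Big(\mathbb E[X^2]\,\mathbb E[Y^2]+2\,\mathbb E[XY]^2\Big),\\
\mathbb E[\bar X_E^2\bar Y_O^2]&=\frac{\mathbb E[X^2]\,\mathbb E[Y^2]}{n^2}.
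\end{aligned}$$

Both are $O(n^{-1-\alpha})$, because $\alpha\le1$. By (5), $T^2\le2\bar X_O^2+2\bar X_E^2$, so (8) yields $\mathbb E[\Delta_k^2]=O(n^{-1-\alpha})$. ∎

### A.2 Proof of Corollary 4

For $\alpha=\min(\gamma,1)$ we have $\frac{2+\alpha}a+\frac2b\le1$. Hölder's inequality therefore gives the hypothesis of Theorem 3.

In case (I), $\gamma\ge2$ and $\alpha_{\rm SC}<1$. In case (II), $\gamma\le2$ and $0<\alpha_{\rm SC}=\frac\gamma2-\frac2b$. Hence $\gamma>0$ and $\alpha_{\rm SC}<\frac\gamma2\le\min(\gamma,1)$. ∎

### A.3 Proof of Theorem 2

Rescaling $w$ shifts the estimates and their target equally, and preserves the hypothesis. So assume $\mathbb E[w]=1$, whence $I_\infty=0$. Put $Y=w-1$ and $\psi=\log w$. Then (6) holds, $I_0=\psi(z_1)$ and $F_O=\log A$.

The first bound in (7) follows from (3). The second is the elementary inequality $|\log A|\le|A-1|/\min(A,1)$. The third holds because $A$ lies between the smallest and the largest of the weights $w(z_i^O)$. The argument following (7) used only these facts, so it applies unchanged. ∎

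### A.4 Proof of Theorem 1

Both estimators have the form $I_0+\sum_k\Delta_k\mathbf 1_{G_k}/\mathbb P(G_k)$, with $G_k=\{K=k\}$ or $G_k=\{K\ge k\}$. The $k$-th summand has mean $\mathbb E[\Delta_k]$ and second moment

$$\mathbb E[\Delta_k^2]/\mathbb P(G_k)=O\big((2^{1+\alpha}(1-r))^{-k}\big).$$

As $2^{1+\alpha}(1-r)>1$, the $L^2$ norms of the summands are summable. Each estimator therefore has finite variance, and has mean $I_\infty$ by (a). The expected cost of the corrections is at most a constant times $\sum_k2^k(1-r)^k$, which is finite for $r>\frac12$. ∎

This argument allows the levels to share samples. It also allows $I_0$ to be averaged over all $2^{K+1}$ samples, as in Algorithm 1 of Shi and Cornish, since averaging preserves its mean and does not increase its second moment.

### A.5 Proof of Proposition 5

Choose $s$ with $a<s<a+\alpha-\gamma$. Take $q(z)=sz^{-s-1}$ on $[1,\infty)$, $w(z)=z$ and $\psi(z)=z^{a/b}$. Then $\mathbb E[w^a]=\mathbb E[\psi^b]<\infty$. Both $\mu=\mathbb E[w]$ and $\nu=\mathbb E[w\psi]$ are finite. Consider the events

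$$G_i=\Big\{z_i^O>4n\mu,\ \sum_{j\ne i}z_j^O\le2n\mu\Big\},\qquad H=\big\{B\le3\mu,\ \overline{(w\psi)}_E\le3\nu\big\}.$$

The events $G_1,\dots,G_n$ are disjoint, and each is independent of $H$. Markov's inequality gives $\mathbb P(G_i)\ge\frac12(4n\mu)^{-s}$ and $\mathbb P(H)\ge\frac13$.

On $G_i\cap H$ we have $T\ge\frac17$ and $F_O\ge\frac23(4n\mu)^{a/b}$. We also have $F_E\le3\nu$, because $B\ge1$. By (4), there is $c'>0$ such that, for all large $k$,

$$\mathbb E[\Delta_k^2]\ge c'\,n^{1-s+2a/b}=c'\,n^{-1-\gamma-(s-a)}.$$

Since $\gamma+(s-a)<\alpha$, this is not $O(n^{-1-\alpha})$. ∎
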